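# AN INTEGRAL TEST FOR THE GENERIC RATE OF VISCOSITY-TYPE APPROXIMATION IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity-type approximation algorithm of Chuong and Yao for linear perturbations of a convex vector optimization problem with $n$ variables and $m$ objectives. The objective is Lipschitz on bounded subsets of its closed domain, and the ordering cone need not be solid. Put $d=\min\{m,n\}$ and $q=m-d+1$, and let $0<\sigma\le q$. We prove that if a rate function $\omega$ satisfies $\int_0^1\alpha^{\sigma-1}\omega(\alpha)^{-d}\,d\alpha<\infty$, then, outside a set of perturbations of zero $(mn-q+\sigma)$-dimensional Hausdorff measure, every run with a bounded initial level set converges to an efficient solution. The error is of order $\omega(\alpha)$ in the viscosity parameter $\alpha$, uniformly over the runs in a bounded region, when the relaxation parameter is small enough. If $2\le m\le 2n-2$ and the cone has dimension at least $q$, the integral condition is also necessary for this to hold for all such problems.

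## 1. INTRODUCTION

The aim of this paper is to find out how fast viscosity approximations approach an *efficient* solution of a typical convex vector optimization problem. The setting is the following.

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, and let $C\ne\{0\}$ be a pointed closed convex cone in $Y$, possibly with empty interior. We write $y\preceq_C y'$ if $y'-y\in C$. Given a $C$-convex mapping $F\colon X\to Y\cup\{+\infty_C\}$ and a matrix $L\in\mathbb R^{m\times n}$, consider the problem

$$(1.1)\qquad \min{}_C\{F_L(x)\mid x\in X\},\qquad F_L(x):=F(x)+Lx .$$

A point $\bar x\in\operatorname{dom}F$ is *efficient* if $F_L(x)\preceq_C F_L(\bar x)$ implies $F_L(x)=F_L(\bar x)$.

Many iterative methods for (1.1) guarantee only weak efficiency. This is the case for the viscosity method of Chen [4], which extends the scalar theory of Attouch [1]. Chuong and Yao [5] obtained efficiency by taking the scalarizing weights from a restricted polar cone, a device introduced for proximal methods by Bonnel, Iusem and Svaiter [3]. They proved that the cluster points of their algorithm are efficient. Their theorem gives neither convergence of the whole sequence nor a rate.

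Rates are usually derived from error bounds. In vector optimization these have been obtained under assumptions such as strong convexity [17] or nondegenerate polynomial data [11], and they have been characterized in several ways [10]. Conditions under which weak efficiency implies efficiency are given in [9], and topological genericity of well-posedness is studied in [15].

For $m=1$, almost every $L$ gives at most one minimizer (see [6]), and Alexandrov's theorem gives quadratic growth at it. For $m\ge2$ one must control a whole continuum of solutions at once. The closest results known to us are those of Ewald, Larman and Rogers [7] and Zalgaller [18]; see also [16, Section 2.3]. They say that almost every projection of a convex body is one-to-one over the boundary of its image. They are qualitative statements.

We prove a quantitative result with the form of the Khintchine–Jarník theorem in Diophantine approximation. Throughout the paper,

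$$(1.2)\qquad d:=\min\{m,n\},\qquad q:=m-d+1 .$$

Let $F$ be Lipschitz on bounded subsets of its closed domain, and let $0<\sigma\le q$. If

$$(1.3)\qquad \int_0^1\frac{\alpha^{\sigma-1}}{\omega(\alpha)^{d}}\,d\alpha<\infty,$$

then the algorithm has rate $\omega$, in the uniform sense defined in Section 3, for all $L$ outside an $\mathcal H^{mn-q+\sigma}$-null set. If $2\le m\le 2n-2$ and $\dim C\ge q$, condition (1.3) is also necessary for this to hold for every such $F$. This range includes all cones when $n\ge m\ge2$. Within it, the test has three consequences.

- The rate $\alpha^\theta$ holds for every $F$ and almost every $L$ if and only if $\theta<q/d$. Unlike in the scalar case, the critical power itself fails.
- The critical power is $1/m$ for $n\ge m$, but it rises to $(m-n+1)/n$ for $n<m$. The gain is due to the restricted weights of [5] (Remark 4.2).
- For $\theta\le q/d$, the largest possible Hausdorff dimension of the set of $L$ without rate $\alpha^\theta$ is $mn-q+d\theta$.

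The same test governs an error bound for efficient solutions that does not refer to any algorithm.

The sufficiency proof uses the covering by Macbeath regions [12] from [7]. It also varies one column of $L$ at a time, as in the isolation lemma of [14]. The necessity proof rests on a random convex function that is nearly affine along thin tubes at many scales. We combine it with the energy method [13] and the transference ideas of [2, 8].

Section 2 contains definitions and auxiliary lemmas. Section 3 states the main theorem and proves sufficiency. Section 4 proves necessity.

## 2. PRELIMINARIES

We write $B_R$ for the closed ball of radius $R$ about the origin, $|E|$ for Lebesgue measure and $\mathcal H^t$ for Hausdorff measure. The letters $c,c'$ denote positive constants that may change from line to line, and $a\asymp b$ means $c'b\le a\le cb$.

The positive polar of $C$ and, for $r\in(0,1]$, its restricted polar are

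$$C^+:=\{h\mid\langle y,h\rangle\ge0\ \ \forall y\in C\},\qquad K_r:=\{h\mid\langle y,h\rangle\ge r\|y\|\|h\|\ \ \forall y\in C\}.$$

Since $C$ is pointed, we can fix a unit vector $h^*\in\operatorname{int}C^+$. Then

$$(2.1)\qquad \langle y,h^*\rangle\asymp\|y\|\quad\text{for } y\in C,$$

and some $K_r$ contains a neighborhood of $h^*$.

We call $F$ *admissible* if it is $C$-convex, its domain is nonempty and closed, and it is Lipschitz on bounded subsets of its domain. Since $C^+$ spans $Y$, every $C$-convex mapping $X\to Y$ is locally Lipschitz. Its restriction to any nonempty closed convex set is therefore admissible.

For $x\in\operatorname{dom}F$, define the closed convex level set $\Omega_L(x):=\{u\mid F_L(u)\preceq_C F_L(x)\}$ and the numbers

$$\rho_L(x):=\sup_{u\in\Omega_L(x)}\|u-x\|,\qquad \gamma_L(x):=\sup_{u\in\Omega_L(x)}\|F_L(u)-F_L(x)\|.$$

Thus $x$ is efficient if and only if $\gamma_L(x)=0$. The number $\rho_L(x)$ bounds the distance from $x$ to all later iterates of any descent method.

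A *rate function* is a nondecreasing $\omega\colon(0,1]\to(0,\infty)$ with $\omega(0+)=0$. We consider the following error bound for (1.1).

**(E$_\omega$)** For all $R,A>0$ there is $c$ such that, whenever $\Omega_L(x)\subset B_R$ and $0<\alpha\le1$,
$$\gamma_L(x)\le A\alpha\rho_L(x)\ \Longrightarrow\ \rho_L(x)\le c\,\omega(\alpha).$$

For $\omega(\alpha)=\alpha^\theta$ this is equivalent to the Hölder estimate $\rho_L(x)\le c\,\gamma_L(x)^{\theta/(1+\theta)}$ for the same points $x$.

An *$\varepsilon$-chord* of a compact convex set $K$ is a pair $(z,z')\in K\times K$ whose midpoint is within $\varepsilon$ of the boundary of $K$. The first lemma is a form of the covering argument of [7].

**Lemma 2.1.** *Let $K\subset\mathbb R^N$ be compact and convex with diameter at most $\delta$, and let $0<\varepsilon\le\delta$. The $\varepsilon$-chords of $K$ can be divided into at most $c_N(\delta/\varepsilon)^{N-1}$ classes such that, in each class,*

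(a) *the vectors $z'-z$ differ from one another by at most $\varepsilon$;*

(b) *any two endpoints of members of the class form an $11\varepsilon$-chord.*

*Proof.* Put $K'=K+B_\varepsilon$ and $M(w)=(K'-w)\cap(w-K')$. Let $w$ be the midpoint of an $\varepsilon$-chord. Then $M(w)\supset B_\varepsilon$, and some linear functional $\phi_w$ of norm one satisfies $\phi_w(w)\le\min_K\phi_w+\varepsilon$. Hence $|\phi_w|\le2\varepsilon$ on $M(w)$. So $w+\frac12M(w)$ lies in the part of $K'$ within $3\varepsilon$ of its boundary, which has volume at most $c\varepsilon\delta^{N-1}$.

Choose a maximal family of such midpoints $w_i$ for which the sets $w_i+\frac12M_i$ are disjoint, where $M_i=M(w_i)$. Then $\sum_i|M_i|\le c\varepsilon\delta^{N-1}$.

Let $(z,z')$ be an $\varepsilon$-chord with midpoint $w$. By maximality there is a point $u=w+a/2=w_i+a'/2$ with $a\in M(w)$ and $a'\in M_i$. The identities

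$$u\pm\tfrac12p=\tfrac12(w+a)+\tfrac12(w\pm p),\qquad w_i\pm\tfrac23p=\tfrac23(u\pm p)+\tfrac13(w_i-a')$$

give $M(w)\subset2M(u)\subset3M_i$. Hence $z'-z\in6M_i$ and $z,z'\in w_i+5M_i$. In particular, $\phi_{w_i}\le\min_K\phi_{w_i}+11\varepsilon$ at both endpoints.

Since $M_i\supset B_\varepsilon$, the set $6M_i$ splits into at most $c|M_i|\varepsilon^{-N}$ pieces of diameter at most $\varepsilon$. Classify the chords by $i$ and by the piece containing $z'-z$. ∎

For finite measures on $\mathbb R^q$ put

$$I(\nu,\nu')=\iint\|b-b'\|^{-\sigma}\,d\nu(b)\,d\nu'(b')\quad\text{if }\sigma<q.$$

If $\sigma=q$, we use only absolutely continuous measures, and $I(\nu,\nu')$ is the integral of the product of their densities. The next lemma is a variant of the principles in [2, 8]. We write $\ell(D)$ for the side of a cube $D$.

**Lemma 2.2.** *Let $D_0\subset\mathbb R^q$ be a cube, let $U_1,U_2,\dots$ be open sets, and let $M>0$. Suppose that, for each $N$ and each dyadic subcube $D$ of $D_0$, the set $U_N\cap\operatorname{int}D$ carries a probability measure $\nu$ with $I(\nu,\nu)\le M\ell(D)^{-\sigma}$. Then $\mathcal H^\sigma(D_0\cap\bigcap_NU_N)=\mathcal H^\sigma(D_0)$.*

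*Proof.* If $\sigma=q$, the Cauchy–Schwarz inequality gives $|U_N\cap D|\ge|D|/M$. By the density theorem each $U_N$ has full measure in $D_0$.

Let $\sigma<q$. Restrict $\nu$ to a compact subset of $U_N\cap\operatorname{int}D$ of mass at least $1/3$ on which its potential is at most $2M\ell(D)^{-\sigma}$. Normalize it and average it over small dyadic cubes. We obtain a probability measure $\nu_{N,D}$ with a dyadic step density, supported in $U_N\cap\operatorname{int}D$, such that

$$\nu_{N,D}(D')\le c\,(\ell(D')/\ell(D))^\sigma\quad\text{for all dyadic }D'.$$

Let $\mu_0$ be the uniform distribution on $D_0$. Put $\mu_N=\sum_D\mu_{N-1}(D)\nu_{N,D}$, where $D$ runs over the dyadic cubes of a small side $t_N<t_{N-1}$ on which $\mu_{N-1}$ has constant density. Then $\mu_N$ and $\mu_{N-1}$ agree on dyadic cubes of side at least $t_N$. Since $\sigma<q$, we can take $t_N$ so small that $\mu_N(D')\le\ell(D')^\sigma/N$ whenever $\ell(D')\le t_N$.

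The supports decrease. So the weak limit is carried by $D_0\cap\bigcap_NU_N$, and it gives mass $o(t^\sigma)$ to balls of radius $t$, uniformly in the center. This set therefore has infinite $\mathcal H^\sigma$ measure. ∎

**Lemma 2.3** ([13, Theorem 7.7]). *For $E\subset\mathbb R^k\times\mathbb R^q$ and $\sigma>0$,*
$$\int^*_{\mathbb R^k}\mathcal H^\sigma(\{b\mid(a,b)\in E\})\,da\le c\,\mathcal H^{k+\sigma}(E).$$

## 3. RATE OF THE VISCOSITY-TYPE APPROXIMATION ALGORITHM

We recall the algorithm VTA of [5], applied to (1.1). Its data are a $C$-convex viscosity function $G\colon X\to Y$, a number $r\in(0,1]$, and null sequences $\alpha_k>0$ and $\beta_k\in[0,1]$.

**Initialization:** Take $x_0\in\operatorname{dom}F$.

**Stopping rule:** If $x_k$ is efficient, all later iterates equal $x_k$.

**Iterative step:** Otherwise take any $h_k\in K_r\setminus\{0\}$ and put

$$(3.1)\qquad z_k\in\operatorname{argmin}\{\langle F_L(x)+\alpha_kG(x),h_k\rangle\mid x\in\Omega_L(x_k)\},\qquad x_{k+1}=(1-\beta_k)z_k+\beta_kx_k.$$

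The sets $\Omega_L(x_k)$ decrease, so the steps are well defined if $\Omega_L(x_0)$ is bounded. Boundedness follows from assumption (A) of [5], which makes some scalarization coercive.

We say that VTA *has rate* $\omega$ for (1.1) if the following holds.

**(R$_\omega$)** For all $G$, $r$ and $R$ there is $c$ such that every run with $\Omega_L(x_0)\subset B_R$ converges to an efficient solution $\bar x$, and
$$\|x_{k+1}-\bar x\|\le c\,\omega(\alpha)\quad\text{whenever }\ \alpha_k\le\alpha\le1\ \text{ and }\ \beta_k\le\alpha\omega(\alpha).$$

The constant is uniform over these runs. For $\beta_k=0$ the estimate reads $\|x_{k+1}-\bar x\|\le c\,\omega(\alpha_k)$.

**Theorem 3.1.** *Let $\omega$ be a rate function and $0<\sigma\le q$.*

(i) *For every admissible $F$ and every $L$,* (E$_\omega$) *implies* (R$_\omega$).

(ii) *If (1.3) holds and $F$ is admissible, then* (E$_\omega$) *and* (R$_\omega$) *hold for all $L$ outside an $\mathcal H^{mn-q+\sigma}$-null set.*

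(iii) *Let $2\le m\le2n-2$ and $\dim C\ge q$. If (1.3) fails, there is an admissible $F$ with compact domain for which* (R$_\omega$) *and* (E$_\omega$) *fail on a set of $L$ of positive $\mathcal H^{mn-q+\sigma}$ measure. The measure is infinite if $\sigma<q$.*

Since $q+d=m+1$, the following statements are immediate.

**Corollary 3.2.** *Let $2\le m\le2n-2$ and $\dim C\ge q$. Call a property generic if it holds for every admissible $F$ and almost every $L$.*

(a) *The rate $\alpha^\theta$, $\theta>0$, is generic if and only if $\theta<q/d$. The Hölder error bound with exponent $\kappa\in(0,1)$ is generic if and only if $\kappa<q/(m+1)$.*

(b) *A rate equal to $(\alpha^q\log^a(1/\alpha))^{1/d}$ near zero is generic if and only if $a>1$.*

(c) *For $0<\theta\le q/d$, the maximum over admissible $F$ of the Hausdorff dimension of the set of $L$ without rate $\alpha^\theta$ is $mn-q+d\theta$.*

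We do not claim necessity for $m=1$ or $m\ge2n-1$. In those cases $q\ge d$, and (ii) already gives every rate $\alpha^\theta$ with $\theta<1$ for almost every $L$.

*Proof of Theorem 3.1* (i) *and* (ii). There are four steps.

**Step 1:** *The error bound implies the rate.* Normalize $h_k$, and let $\alpha_k\le\alpha\le1$ and $\beta_k\le\alpha\omega(\alpha)$. We have $\|x_{k+1}-z_k\|\le2R\beta_k$. For $u\in\Omega_L(x_{k+1})$, the definition of $K_r$ and (3.1) give

$$\begin{aligned}r\|F_L(x_{k+1})-F_L(u)\|&\le\langle F_L(x_{k+1})-F_L(u),h_k\rangle\\&\le\|F_L(x_{k+1})-F_L(z_k)\|+\alpha_k\|G(u)-G(z_k)\|\\&\le c\big(\beta_k+\alpha_k\rho_L(x_{k+1})\big).\end{aligned}$$

So either $\rho_L(x_{k+1})\le\omega(\alpha)$, or $\gamma_L(x_{k+1})\le A\alpha\rho_L(x_{k+1})$ with $A$ independent of the run. In both cases $\rho_L(x_{k+1})\le c\,\omega(\alpha)$.

If the run stops, its limit is efficient and lies in every $\Omega_L(x_k)$. Otherwise these compact sets shrink to a single point $\bar x$. Then $\Omega_L(\bar x)=\{\bar x\}$, so $\bar x$ is efficient. This proves (i).

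**Step 2:** *A volume estimate for $n\le m$.* Fix $R$ and put $Z=\operatorname{dom}F\cap B_R$. Let $\mathcal B(\alpha,\delta)$ consist of the $L$ with $\|L\|\le R$ for which some $x$ satisfies

$$\Omega_L(x)\subset B_R,\qquad\rho_L(x)\ge\delta,\qquad\gamma_L(x)\le\varepsilon:=\alpha\delta.$$

Let $\mathcal N$ be the open $\alpha$-neighborhood of $\mathcal B(\alpha,\delta)$. In this step and the next we find $\delta_0$ and $c$ such that

$$(3.2)\qquad|\mathcal N|\le c\,\alpha^q\delta^{-d}\quad\text{for }0<\alpha,\delta\le\delta_0.$$

For each $L'\in\mathcal N$ choose $L$ and $x$ as above with $\|L-L'\|<\alpha$. Choose also $x'\in\Omega_L(x)$ with $\|x'-x\|=\delta$.

Let $n\le m$. Extend $\langle F,h^*\rangle$ from $Z$ to a Lipschitz convex function $f$ on $X$, and put

$$K=\{(u,t)\mid u\in B_{R+1},\ f(u)\le t\le1+\max\nolimits_{B_{R+1}}f\}.$$

For $u,u'\in Z$, the vector

$$\Delta(u,u')=\tfrac12\big(F(u)+F(u')\big)-F\big(\tfrac12(u+u')\big)$$

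belongs to $C$. By (2.1), its norm is comparable to the distance from the boundary of $K$ to the midpoint of $(u,f(u))$ and $(u',f(u'))$. We identify points of $Z$ with the points of the graph above them.

For $u\in[x,x']$ we have $\|\Delta(x,u)\|\le2\varepsilon$, so $(x,u)$ is a $c\varepsilon$-chord. Moreover,

$$(3.3)\qquad\|F(u)-F(x)+L'(u-x)\|\le2\varepsilon.$$

Lemma 2.1 divides the $c\varepsilon$-chords into at most $c\varepsilon^{-n}$ classes. Let $(x,u)$ and $(\tilde x,\tilde u)$ be pairs from $Z$ in one class. By (a), the midpoints of $[u,\tilde x]$ and $[x,\tilde u]$ are within $c\varepsilon$ of each other. By (b), $\Delta(u,\tilde x)$ and $\Delta(x,\tilde u)$ are $O(\varepsilon)$. Since $F$ is Lipschitz,

$$F(u)-F(x)=F(\tilde u)-F(\tilde x)+O(\varepsilon).$$

Thus a class determines both $u-x$ and $F(u)-F(x)$ up to $O(\varepsilon)$. Consider the matrices $L'$ with $\|L'\|\le R+1$ that satisfy (3.3) for some member of a given class with $\|u-x\|\ge\delta/2$. They lie in a set of volume at most $c\alpha^m$.

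As $u$ runs over the second half of $[x,x']$, property (a) shows that $(x,u)$ visits at least $c'/\alpha$ classes. So each $L'\in\mathcal N$ lies in at least $c'/\alpha$ of these sets, and

$$|\mathcal N|\le c\,\alpha\cdot\varepsilon^{-n}\cdot\alpha^m=c\,\alpha^{m-n+1}\delta^{-n}.$$

**Step 3:** *The volume estimate for $n>m$.* Now $q=1$ and $d=m$. We may assume $\alpha\le\delta$, since otherwise (3.2) is trivial. For a large fixed $R_1$ put

$$K=\{(u,y)\mid u\in Z,\ F(u)\preceq_Cy,\ \|y\|\le R_1\},\qquad T_L(u,y)=y+Lu.$$

The points $z=(x,F(x))$ and $z'=(x',F_L(x)-Lx')$ lie in $K$. They satisfy $T_Lz=T_Lz'$ and $\|z-z'\|\le c\delta$.

Fix a unit vector $e\in C$. Since $\gamma_L(x)\le\varepsilon$, the point $T_Lz-2\varepsilon e/\langle e,h^*\rangle$ is not in $T_LK$. Separation gives a unit vector $\phi=(L^Th,h)$ such that

$$(3.4)\qquad\langle\phi,z\rangle=\langle\phi,z'\rangle\le\min\nolimits_K\langle\phi,\cdot\rangle+c\varepsilon.$$

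Here $c'\le\|h\|\le1$. Let $w=z-\phi$, and let $\bar z$ be the projection of $w$ onto $K$. Then

$$\|z-\bar z\|^2\le\langle\phi,z-\bar z\rangle\le c\varepsilon\le c\delta^2.$$

Hence $w$ is within $c\delta$ of the boundary of $K+B_1$.

Take a $\delta$-net $\{w_i\}$ of this boundary with at most $c\delta^{1-n-m}$ points. Let $\bar z_i$ be the projection of $w_i$ onto $K$, and write $\bar z_i-w_i=(p_i,g_i)\in X\times Y$. For some $i$, both $\|z-\bar z_i\|$ and $\|\phi-(p_i,g_i)\|$ are at most $c\delta$. For small $\delta_0$ it follows that

$$(3.5)\qquad z,z'\in K_i:=K\cap(\bar z_i+B_{c\delta}),\qquad\|g_i\|\ge c',\qquad\|L'^Tg_i-p_i\|\le c\delta.$$

Also, some coordinate of $x'-x$, say the $j$th, has modulus at least $\delta/\sqrt n$.

Fix $i$ and $j$. By (3.5), each column of $L'$ lies in a fixed slab of width $c\delta$. So the columns other than the $j$th range over a set of volume at most $c\delta^{n-1}$. Fix these columns as well, and let $\xi$ denote the $j$th column. The linear map

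$$S(u,y)=(u_j,\ T_{L'}(u,y)-u_j\xi)\in\mathbb R^{m+1}$$

does not depend on $\xi$, and $SK_i$ has diameter at most $c\delta$.

On $K_i$, the functionals $\langle T_{L'}\cdot,h\rangle$ and $\langle\phi,\cdot\rangle$ differ by a constant plus $O(\varepsilon)$. By (3.4), the functional $(t,y)\mapsto\langle y+t\xi,h\rangle$ is therefore within $c\varepsilon$ of its minimum over $SK_i$ on the whole segment $[Sz,Sz']$. Hence every subsegment is a $c\varepsilon$-chord of $SK_i$, and its difference vector $(t,y)$ satisfies $\|y+t\xi\|\le\varepsilon$.

We count as in Step 2. Lemma 2.1 gives at most $c\alpha^{-m}$ classes. The members of one class with $|t|\ge\delta/(2\sqrt n)$ confine $\xi$ to a ball of radius $c\alpha$. Each $\xi$ that occurs lies in at least $c'/\alpha$ of these balls. So $\xi$ ranges over a set of volume at most $c\alpha$. Fubini's theorem gives

$$|\mathcal N|\le c\,\delta^{1-n-m}\cdot\delta^{n-1}\cdot\alpha=c\,\alpha\delta^{-m}.$$

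**Step 4:** *The exceptional set.* By (3.2), $\mathcal B(\alpha,\delta)$ is covered by at most $c\alpha^{q-mn}\delta^{-d}$ balls of radius $2\alpha$. For integers $R,A$ and large $j$ put

$$\mathcal B_j=\bigcup\{\mathcal B(A2^{-j},2^{-l})\mid\omega(2^{-j})/A\le2^{-l}\le\delta_0\}.$$

The $(mn-q+\sigma)$-dimensional Hausdorff content of $\mathcal B_j$ is at most $c\,2^{-j\sigma}\omega(2^{-j})^{-d}$. This is summable by (1.3), so $\limsup_j\mathcal B_j$ is $\mathcal H^{mn-q+\sigma}$-null.

Suppose (E$_\omega$) fails for $L$. Then there are an integer $R\ge\|L\|$, a number $A_0$, and a sequence of pairs $(x,\alpha)$ with

$$\Omega_L(x)\subset B_R,\qquad\gamma_L(x)\le A_0\alpha\rho_L(x),\qquad\rho_L(x)/\omega(\alpha)\to\infty.$$

Since $\rho_L(x)\le2R$, we have $\alpha\to0$. Choose $j$ with $2^{-j}\le\alpha<2^{1-j}$, and let $2^{-l}$ be the largest power of two not exceeding $\min\{\rho_L(x),\delta_0\}$. Then $2^{-l}\asymp\rho_L(x)$. So for a suitable integer $A$ we have $L\in\mathcal B_j$ for infinitely many $j$. Taking the union over $R$ and $A$ proves (ii). ∎

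## 4. NECESSITY OF THE INTEGRAL CONDITION

Assume the hypotheses of Theorem 3.1 (iii). If $n>m$, we let $F=+\infty_C$ outside a coordinate subspace of dimension $m$. The remaining columns of $L$ then play no role. So we may assume

$$n=d\ge2,\qquad m=q+n-1,\qquad0<\sigma\le q\le n-1.$$

Let $f=(f^1,\dots,f^q)$ have finite convex components, let $v$ be a unit vector, let $Z\subset\mathbb R^n$, and fix a constant $M$. Denote by $U_N(f,v,Z)$ the set of $b\in\mathbb R^q$ with the following property. There are $\lambda\in(0,1/N)$, $\delta>N\omega(N\lambda)$ and a segment $[z-\delta v,z]\subset Z$ such that

$$(4.1)\qquad\lambda<\langle p,v\rangle-b_j<M\lambda\quad\text{for all } j,\ \ y\in[z-\delta v,z],\ \ p\in\partial f^j(y).$$

This set is open. Let $V_0$ be the set of unit vectors all of whose coordinates exceed $1/(2\sqrt n)$.

**Lemma 4.1.** *There are convex functions $f^j$ with $|f^j(y)|\le\frac12(1+\|y\|^2)$, a constant $M$, and a set $V\subset V_0$ of positive spherical measure with the following property. For every $v\in V$ and every $N$, the set $U_N(f,v,[0,1]^n)\cap B_1$ carries a probability measure $\nu$ with $I(\nu,\nu)\le M$.*

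*Proof.* There are five steps.

**Step 1:** *Choice of scales.* For a positive integer $A$, let $t_k=\sup\{t\le1/A\mid A\omega(At)\le2^{-k}\}$. Splitting the divergent integral at the points $At_k$ shows that $\sum_k2^{kn}t_k^\sigma=\infty$. So the series with terms $\min\{1,2^{kn}(t_k/2)^\sigma\}$ diverges.

Take consecutive blocks of these series for $A=1,2,\dots$, each block having sum at least one. We obtain numbers $\pi_k\in(0,1]$ with

$$\sum_k\pi_k=\infty,\qquad2^k\omega\big(A(\pi_k2^{-kn})^{1/\sigma}\big)\to0\quad\text{for every }A.$$

Define $\lambda_k>0$ by $\lambda_k^\sigma=2^{-kn}\max_{l\ge k}\pi_l2^{(k-l)/2}$. Then

$$(4.2)\qquad\lambda_k^\sigma\le2^{-kn},\qquad\lambda_{k+1}^\sigma\le2^{1/2-n}\lambda_k^\sigma.$$

Since $\sigma\le n-1$, the numbers $2^k\lambda_k$ decrease geometrically and are at most $2^{-k/n}$.

Let $S=\{k\mid\lambda_k^\sigma=\pi_k2^{-kn}\}$. Every index $l$ attaining one of the above maxima lies in $S$. Hence $\sum_k\pi_k\le4\sum_{l\in S}\pi_l$, and the last sum is infinite.

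Given a small $\tau_1>0$, define for $i\ge1$

$$(4.3)\qquad\ell_i=\tau_i^{40n^2},\qquad s_i=\tau_i^{4n+4}\ell_i,\qquad\tau_{i+1}^\sigma=\tau_i(\tau_i^2\ell_i)^{n-\sigma},$$

$$J_i=\{k\in S\mid\tau_i^2\ell_i<2^{-k}\le\tau_i\ell_i,\ \ \pi_k\ge\tau_i\}.$$

Then $\tau_{i+1}=\tau_i^\kappa$ for a fixed $\kappa\ge40n$, and $\ell_{i+1}\le\tau_is_i$.

As $i$ varies, the conditions on $2^{-k}$ place $\log k$ in a periodic family of intervals whose phase is set by $\tau_1$. Finitely many phases cover all large $k$. The condition $\pi_k\ge\tau_i$ removes only a convergent series. We can therefore choose $\tau_1$ arbitrarily small with

$$(4.4)\qquad\sum_i\sum_{k\in J_i}\pi_k=\infty.$$

The constants in Steps 2 and 3 do not depend on $\tau_1$. We drop the index $i$ when no confusion can arise.

**Step 2:** *A random convex function.* The cubes of *generation* $i$ are those of the grid $\ell_i\mathbb Z^n$. Let $y_Q$ be the center of a cube $Q$. Its *core* consists of its points at distance at least $\tau\ell$ from its boundary.

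Choose independently a uniformly distributed rotation $O_Q$ for each cube, and numbers $a^i_{jl},\tilde a^i_{jl}$ uniformly distributed in $[1,2]$. Put $\Phi(t)=\int_0^t\lfloor t'\rfloor\,dt'$ and

$$P_i^j(y)=\tau\sum_{l=1}^na^i_{jl}y_l^2,$$

$$u_i^j(z)=\sum_{k:\ \tau^2\ell<2^{-k}\le\ell}\lambda_k2^{-k}\Phi(2^kz_1)+\tau^3s^2\sum_{l=2}^n\tilde a^i_{jl}\Phi(z_l/s),$$

$$f_i^j(y)=\sup_Q\big\{P_i^j(y)-P_i^j(y-y_Q)+u_i^j(O_Q(y-y_Q))\big\}.$$

The supremum is over the cubes of generation $i$. Each term in it is convex in $y$.

Since $0\le\Phi(t)\le(|t|+1)^2$, we have $0\le u_i^j(z)\le c\tau^3(\|z\|+\ell)^2$. Hence $|f_i^j-P_i^j|\le c\tau\ell^2$ everywhere. By convexity,

$$(4.5)\qquad\|p-\nabla P_i^j(y)\|\le c\tau_i\ell_i\quad\text{for }p\in\partial f_i^j(y).$$

Put $f^j=\sum_if_i^j$. For small $\tau_1$ it satisfies the growth bound in the lemma.

If $y$ is in the core of $Q$ and $Q'\ne Q$, then

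$$P_i^j(y-y_{Q'})-P_i^j(y-y_Q)\ge2\tau^2\|y_Q-y_{Q'}\|^2.$$

The $u$-term of $Q'$ is at most $c\tau^3\|y_Q-y_{Q'}\|^2$. So on the core of $Q$ the supremum is attained at $Q$.

Fix $v\in V_0$, and write $z=O_Q(y-y_Q)$ and $w=O_Qv$. On the core, away from the kinks of $u_i^j$, the derivative of $f_i^j$ in the direction $v$ is

$$(4.6)\qquad\langle\nabla P_i^j(y_Q),v\rangle+w_1\sum_k\lambda_k\lfloor2^kz_1\rfloor+\tau^3s\sum_{l\ge2}\tilde a^i_{jl}w_l\lfloor z_l/s\rfloor.$$

A *tube* of $Q$ is the set of its points with prescribed values of $\lfloor z_l/s\rfloor$, $l\ge2$.

**Step 3:** *A random measure.* Call the unit cube *alive*, of generation $0$. Its children are the cubes of generation $1$ that it contains.

Let $Q$ be alive of generation $i\ge1$. If $\min_l|w_l|\ge s/\ell$, its children are the cubes of generation $i+1$ that lie in its core and miss the kinks. Otherwise it has no children. All children are alive.

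The kinks lie on $n$ families of parallel hyperplanes with spacing at least $s$. The event $\min_l|w_l|<s/\ell$ has probability at most $c\tau$. So the expected fraction of volume lost in generation $i$ is at most $c\tau_i$. For small $\tau_1$, the expected alive volume is at least $1/2$ in every generation.

By (4.4), we can choose a finite set $S'\subset\bigcup_iJ_i$ with arbitrarily large least element and $1\le\sum_{k\in S'}\pi_k\le2$. Call an alive cube of generation $i$ *aligned at scale* $k\in S'\cap J_i$ if

$$w_1>0,\qquad2^{k-1}s<|w_l|\le2^ks\quad(l\ge2).$$

For a given alive cube these events are disjoint and have probabilities $\asymp(2^ks)^{n-1}$. Their total probability is at most $c\tau$. On each of them, $w$ is within $c\tau$ of $(1,0,\dots,0)$ and $\min_l|w_l|\ge s/\ell$.

In a cube aligned at scale $k$, *mark* the points $y$ with

$$\|z\|\le\ell/4,\qquad z_1\in2^{-k}(\mathbb Z+\tfrac12),\qquad z_l\in s(\mathbb Z+\tfrac12)\quad(l\ge2).$$

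For a marked point $y$, let $b_j(y)$ be the sum of the expressions (4.6) over the generations $1,\dots,i$, plus $\sum_{i'>i}\langle\nabla P_{i'}^j(y),v\rangle$.

Consider the segment of length $2^{-k-1}$ centered at $y$ and parallel to $v$. Along it, the earlier generations are affine. In (4.6) only the terms of scale $k'>k$ vary, and by at most $\sum_{k'>k}2^{k'-k}\lambda_{k'}\le c\lambda_k$. By (4.5), the later generations contribute an error of at most $c\tau_{i+1}2^{-k}$. By (4.3) and the definition of $J_i$, we have $\tau_{i+1}2^{-k}\le\lambda_k$. Therefore

$$|\langle p,v\rangle-b_j(y)|\le c_1\lambda_k$$

for every subgradient $p$ of $f^j$ on the segment.

Take $M\ge2c_1+2$. If the least element of $S'$ is large enough in terms of $N$, the cube

$$\{b\mid(c_1+1)\lambda_k<b_j(y)-b_j<(c_1+2)\lambda_k\ \text{ for all } j\}$$

lies in $U_N(f,v,[0,1]^n)\cap B_1$. Let $\nu_y$ be the uniform measure of mass $\lambda_k^\sigma$ on this cube. Put $\nu=\sum_y\nu_y$, summed over all marked points.

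An aligned cube $Q$ has $\asymp\ell^n2^ks^{1-n}$ marked points. Their total mass $m_Q$ satisfies

$$(4.7)\qquad m_Q\asymp\pi_k|Q|(2^ks)^{1-n}\le|Q|(\ell/s)^n.$$

Put $m_Q=0$ if $Q$ is not aligned. Given that $Q$ is alive, the expectation of $m_Q$ is $\asymp|Q|\sum_{k\in S'\cap J_i}\pi_k$. Hence the total mass $\|\nu\|$ satisfies $\mathbb E\|\nu\|\asymp1$.

The masses depend only on the rotations. Condition on the rotations of generations up to $i$. Then the masses carried by the alive cubes $Q'$ of generation $i+1$, together with their descendants, are independent. Each has expectation at most $c|Q'|$.

**Step 4:** *The energy estimate.* We show that

$$(4.8)\qquad\mathbb E\,I(\nu,\nu)\le c,$$

with $c$ independent of $v$ and $S'$. We use the following elementary fact. If, given the rotations, $b(y)-b(y')$ has density at most $c\eta^{-q}$, then

$$(4.9)\qquad\mathbb E\big[I(\nu_y,\nu_{y'})\mid\text{rotations}\big]\le c\,\eta^{-\sigma}\|\nu_y\|\,\|\nu_{y'}\|.$$

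For two marked points $y,y'$, let $Q$ be the last common ancestor of the cubes in which they are marked. Here a cube counts as its own ancestor. Let $i$ be the generation of $Q$. We regard the unit cube as a single tube. There are three cases.

*Case 1: the points lie in different tubes of $Q$.* Condition on everything except the numbers $\tilde a^i_{jl}$. By (4.6) and $|w_l|\ge s/\ell$, estimate (4.9) applies with $\eta=\tau^3s^2/\ell$.

By (4.7) and the independence noted in Step 3, the expected sum of $\|\nu_y\|\|\nu_{y'}\|$ over these pairs is at most $c|Q|^2(\ell/s)^{2n}$ for each $Q$. So generation $i$ contributes at most

$$c\,\ell^n(\ell/s)^{2n}\eta^{-\sigma}\le c\,\ell^{\,n-\sigma}\tau^{-16n^2-19n}\le c\tau_i.$$

*Case 2: the points lie in the same tube $T$, and neither is marked in $Q$.* They then lie in different children $Q',Q''\subset T$. Condition on everything except the numbers $a^{i+1}_{jl}$. Since $v\in V_0$, estimate (4.9) applies with $\eta=\tau_{i+1}\|y_{Q'}-y_{Q''}\|$.

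By the independence noted in Step 3, generation $i$ contributes at most

$$c\,\tau_{i+1}^{-\sigma}\sup_{T,\ y\in T}\int_T\|y-y'\|^{-\sigma}\,dy'.$$

For $i=0$ this is a finite constant. For $i\ge1$, a ball of radius $t$ meets $T$ in volume at most $ct^n(s/t)^{1/2}$. Since $n-\sigma\ge1$, the contribution is at most

$$c\,\tau_{i+1}^{-\sigma}\ell^{\,n-\sigma}(s/\ell)^{1/2}\le c\,\tau^{-1-2n}\tau^{2n+2}=c\tau_i.$$

*Case 3: the points lie in the same tube $T$, and one of them is marked in $Q$.* Let $Q$ be aligned at scale $k$. Order the points of $T$ that are marked in $Q$ by $z_1$.

Every term of $b_1(y)$ is nondecreasing in this order. For the later generations this holds because the axis of $T$ is close to $v$. If two of the points are at least $2^p$ steps apart, their values of $b_1$ differ by at least $\lambda_{k-p}/2$. By (4.2), $\lambda_{k-p}^\sigma\ge2^{3p/2}\lambda_k^\sigma$.

Let $\nu_T$ be the sum of the measures of these points. If $\sigma=q$, their cubes have bounded overlap, so $\nu_T$ has density at most $c$. If $\sigma<q$, the potential of $\nu_T$ is everywhere at most $c\sum_{t\ge1}t^{-3/2}$. In both cases $I(\nu_T,\nu_{y'})\le c\|\nu_{y'}\|$.

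Sum over $y'$, and recall that $Q$ is aligned with probability at most $c\tau$. Generation $i$ then contributes at most $c\sum_{k\in S'\cap J_i}\pi_k+c\tau_i$.

Summing the three cases over $i$ proves (4.8).

**Step 5:** *Choice of a realization.* Since $\nu$ is carried by $B_1$, we have $\|\nu\|^2\le cI(\nu,\nu)$. The Paley–Zygmund and Markov inequalities now give constants $M$ and $c_0>0$ with the following property. For each $v\in V_0$ and each $N$, with probability at least $c_0$, we have $\nu\ne0$ and $\nu/\|\nu\|$ has energy at most $M$.

Hence, with probability at least $c_0$, this happens for infinitely many $N$. By Fubini's theorem, some realization has this property for all $v$ in a set $V$ of positive measure. Since $U_N$ decreases with $N$, the lemma follows. ∎

*Proof of Theorem 3.1* (iii). There are three steps.

**Step 1:** *Gluing copies of $f$.* Put $P^j(x)=\|x\|^2+x_j^2$ for $j\le q$, and $a_0=-6(1,\dots,1)$. Consider all pairs $(a,t)$ such that $t$ is a power of two and

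$$a=a_0+20\sqrt n\,t\,(\iota,0,\dots,0,1),\qquad\iota\in\mathbb Z^q,\qquad\|a-a_0\|\le1.$$

This makes sense because $q\le n-1$. The balls $a+B_{4\sqrt n\,t}$ are disjoint. Define

$$g^j(x)=P^j(x)+\sup_{(a,t)}t^2\Big[3n+(f^j-P^j)\Big(\frac{x-a}t\Big)\Big]_+ .$$

Each $g^j$ is a supremum of convex functions. The bracket is positive on $a+t[0,1]^n$ and negative outside $a+B_{4\sqrt n\,t}$. So $g^j$ is finite, and on that cube

$$\partial g^j(x)=\nabla P^j(a)+t\,\partial f^j\big((x-a)/t\big).$$

Let $Z=a_0+B_2$. Fix $v\in V$ and put $\Gamma(x)=(2\langle x,v\rangle+2v_jx_j)_{j\le q}$. Then

$$\Gamma(a)+t\,U_{N'}(f,v,[0,1]^n)\subset U_N(g,v,Z)\quad\text{for }N'\ge N/t.$$

The linear map $\Gamma$ is invertible on $\mathbb R^q\times\{0\}$. So there is a cube $D_0$ of side at most one, centered at $\Gamma(a_0)$, with the following property. The interior of each dyadic subcube $D$ contains a ball $\Gamma(a)+B_t$ with $t\ge c'\ell(D)$. Lemmas 4.1 and 2.2 show that

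$$U(v):=D_0\cap\bigcap_NU_N(g,v,Z)$$

has positive $\mathcal H^\sigma$ measure, and infinite measure if $\sigma<q$.

**Step 2:** *The problem and the perturbations.* Choose linearly independent $e_1,\dots,e_q\in C$, and let $Y_0$ be their span. Since $\langle e_1,h^*\rangle>0$, there is a complement $Y_1$ of $Y_0$ orthogonal to $h^*$. Its dimension is $n-1$. Define

$$F=\sum_jg^je_j\ \text{ on }Z,\qquad F=+\infty_C\ \text{ elsewhere},\qquad G(x)=\|x\|^2e_1.$$

Write $L=L_0+L_1$, where $L_0$ and $L_1$ take values in $Y_0$ and $Y_1$. Let $\mathcal E$ be the set of $L$ satisfying three conditions:

- $\ker L_1=\mathbb Rv$ for some $v\in V$, and the nonzero singular values of $L_1$ exceed a large constant $\Lambda$;
- the first $n-1$ columns of $L_0$ have norm at most one;
- $L_0v=-\sum_jb_je_j$ for some $b\in U(v)$.

The matrices $L_0$ that occur are bounded independently of $\Lambda$. The first two conditions define a set of positive measure in $\mathbb R^{mn-q}$. Over each of its points, the last column of $L_0$ ranges over an invertible affine image of $U(v)$. By Lemma 2.3, $\mathcal H^{mn-q+\sigma}(\mathcal E)$ is positive, and it is infinite if $\sigma<q$. Any columns discarded at the start of this section can be included among the free variables in this argument.

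**Step 3:** *Slow runs.* Let $L\in\mathcal E$ and let $N$ be large. Take $\lambda,\delta,z$ from (4.1) for $g$, and take $p^j\in\partial g^j(z)$. The vector

$$p=\sum_j\langle e_j,h^*\rangle p^j+L_0^Th^*$$

is bounded, and $\langle p,v\rangle\asymp\lambda$ by (4.1). Since $\langle z,v\rangle\le-1$ on $Z$, there is $\alpha_0\asymp\lambda$ for which $p+2\alpha_0\langle e_1,h^*\rangle z$ is orthogonal to $v$.

The map $L_1^T$ sends $Y_0^\perp$ isomorphically onto $v^\perp$. So there is $\zeta\in Y_0^\perp$ with

$$p+2\alpha_0\langle e_1,h^*\rangle z+L_1^T\zeta=0,\qquad\|\zeta\|\le c/\Lambda.$$

For large $\Lambda$, the weight $h=h^*+\zeta$ lies in a fixed cone $K_r$. Since $L_1^Th^*=0$, the last equation says that $z$ is the unique minimizer of $\langle F_L+\alpha_0G,h\rangle$.

Run VTA from $x_0=z$ with this $\alpha_0$, with $h_k=h$ and with $\beta_k=0$. By (4.1),

$$F_L(z)-F_L(z-\delta v)=\sum_j\theta_je_j\quad\text{with all }\theta_j\ge\lambda\delta.$$

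So $z$ is not efficient, $x_1=z$, and $z-\delta v\in\Omega_L(x_1)$. For small enough $\alpha_1$ it follows that

$$\langle F_L(z)-F_L(x_2),h\rangle\ge c'\lambda\delta.$$

Later steps do not increase $\langle F_L,h\rangle$. If the run converges to $\bar x$, the minimality of $z$ gives

$$c'\lambda\delta\le\langle F_L(z)-F_L(\bar x),h\rangle\le\alpha_0\langle G(\bar x)-G(z),h\rangle\le c\lambda\|x_1-\bar x\|.$$

For large $N$ we have $\alpha_0\le N\lambda$. Therefore

$$\|x_1-\bar x\|\ge c'\delta\ge c'N\omega(\alpha_0),$$

with $c'$ independent of $N$. Thus (R$_\omega$) fails for $L$, and by (i) so does (E$_\omega$). ∎

**Remark 4.2.** The restricted weights cannot be dispensed with in Theorem 3.1 (ii). Let $C=\mathbb R^m_+$ and $2\le n<m$. Take the example above for $n$ objectives, with $\sigma=1$ and $\omega(\alpha)=\alpha^{1/n}$. Append $m-n$ zero objectives, and require the added rows of $L$ to be positive on $v$. These $L$ form a set of positive measure.

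Step 3 applies unchanged with the weight $(h,0)$, which gives weakly efficient solutions of the subproblems. So if arbitrary weakly efficient solutions are allowed, as in [4], the rate $\alpha^{1/n}$ is not generic. With the restricted weights of [5], every rate $\alpha^\theta$ with $\theta<(m-n+1)/n$ is generic.

## REFERENCES

1. H. Attouch, Viscosity solutions of minimization problems, *SIAM J. Optim.*, **6** (1996), 769–806.
2. V. Beresnevich and S. Velani, A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures, *Ann. of Math.*, **164** (2006), 971–992.
3. H. Bonnel, A. N. Iusem and B. F. Svaiter, Proximal methods in vector optimization, *SIAM J. Optim.*, **15** (2005), 953–970.
4. Z. Chen, Generalized viscosity approximation methods in multiobjective optimization problems, *Comput. Optim. Appl.*, **49** (2011), 179–192.
5. T. D. Chuong and J.-C. Yao, Viscosity-type approximation method for efficient solutions in vector optimization, *Taiwanese J. Math.*, **14** (2010), 2329–2342.
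6. D. Drusvyatskiy and A. S. Lewis, Generic nondegeneracy in convex optimization, *Proc. Amer. Math. Soc.*, **139** (2011), 2519–2527.
7. G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika*, **17** (1970), 1–20.
8. K. J. Falconer, Sets with large intersection properties, *J. London Math. Soc.*, **49** (1994), 267–280.
9. N. Hamada and S. Ichiki, Characterization of the equality of weak efficiency and efficiency on convex free disposal hulls, arXiv:1910.02867.
10. Y. Han, Directional derivatives and error bounds of merit functions in vector optimization, arXiv:2607.18781.
11. L. Jiao, J. H. Lee and T.-S. Pham, Pareto optimality under nondegeneracy at infinity, arXiv:2610.24983.
12. A. M. Macbeath, A theorem on non-homogeneous lattices, *Ann. of Math.*, **56** (1952), 269–293.
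13. P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.
14. K. Mulmuley, U. V. Vazirani and V. V. Vazirani, Matching is as easy as matrix inversion, *Combinatorica*, **7** (1987), 105–113.
15. M. Rocca, Genericity of well-posed vector optimization problems, arXiv:2106.00361.
16. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.
17. H. Tanabe, E. H. Fukuda and N. Yamashita, New merit functions for multiobjective optimization and their properties, arXiv:2010.09333.
18. V. A. Zalgaller, $k$-dimensional directions singular for a convex body $F$ in $\mathbb R^n$, *Zap. Nauchn. Sem. LOMI*, **27** (1972), 67–72.
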